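Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# ON THE COMPLEXITY OF FINDING THE LEAST-NORM MINIMIZER OF A CONVEX POLYNOMIAL

**1°. The problem. Results and idea of the method.** Let $P\subset\mathbb R^n$ be a bounded polyhedron given by linear inequalities, and let $J,g_1,\dots,g_k$ be polynomials of degree at most $d$, $d\ge2$, convex on $P$. Consider the problem

$$J(u)\to\min,\qquad u\in U=\{u\in P:\ g_1(u)\le0,\dots,g_k(u)\le0\},\tag{1}$$

where $U\neq\emptyset$. Denote the minimum by $J^*$, and the minimizer of least Euclidean norm (the *normal solution*) by $u^*$. All coefficients are integers written in binary, and polynomials are given as lists of monomials. We ask how many bit operations are needed to find a point within $2^{-t}$ of $u^*$. Uniqueness, strong convexity and the Slater condition are not assumed.

Strongly convergent methods for extremal problems go back to A. N. Tikhonov $^{(1)}$. B. M. Budak, A. Vignoli and Yu. L. Gaponenko $^{(2)}$ showed that minimization with prescribed accuracy in the functional, over the intersections of $U$ with expanding balls, yields a sequence converging to $u^*$. Their theorem does not say what this passage from the functional to the argument costs.

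For $d=2$, $k=0$ the problem is solvable exactly in polynomial time $^{(3)}$. For higher degree and $k=0$, accuracy *in the functional* is attained in polynomial time by the ellipsoid method $^{(4)}$. L. Slot, D. Steurer and M. Wiedmer $^{(5)}$ extended this to unbounded polyhedra when $J$ is convex on $\mathbb R^n$.

Accuracy in the argument requires an error bound. Such bounds are known for linear $^{(6)}$ and convex quadratic $^{(7)}$ systems. For higher degree, the explicit exponents known to us are exponentially small in $n$. They are $((d-1)^n+1)^{-1}$ for one convex polynomial $^{(8)}$ and

$$\max\Big\{2\big((2d-1)^n+1\big)^{-1},\ \tbinom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}d^{-n}\Big\}$$

for systems $^{(9)}$, and the constants are not estimated. These bounds give no polynomial algorithm.

The computational gap between the two kinds of accuracy was studied for fixed points in $^{(10)}$. A standard benchmark is the problem PosSLP, which asks whether an integer given by an arithmetic circuit is positive $^{(11)}$. It reduces to exact semidefinite feasibility $^{(12)}$.

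We prove the following.

a) Suppose each polynomial in (1) is either convex on $\mathbb R^n$, or of degree at most three and convex on $P$. Then $u^*$ can be found to within $2^{-t}$ in time polynomial in the input length, $t$ and $d^{k+1}$ (Theorem 2). In particular, the normal solution for a polynomial convex on $\mathbb R^n$ under linear constraints is found in time polynomial in the input length, the degree and $t$.

b) For quartics convex on the cube $[-1,1]^n$, with $k=0$, finding a point at distance less than 1 from the set of minimizers is at least as hard as linear programming with coefficients given by a circuit. It is therefore at least as hard as PosSLP and mean payoff games. This remains true when the minimum is known and convexity holds on an exponentially larger cube (Theorem 3).

c) The dependence on $k$ in a) cannot be made polynomial, even for convex quadratic constraints, unless PosSLP is solvable in polynomial time (Theorem 4).

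Statements b) and c) are reductions, not unconditional lower bounds. We know of no polynomial algorithm for PosSLP or for mean payoff games.

The idea is as follows. If a polynomial of the kind in a) is nearly affine on a segment, then the direction of the segment nearly satisfies a linear system with short integer coefficients. This leads to an error bound for $m$ inequalities that is uniform in their right-hand sides. For polynomials convex on $\mathbb R^n$ its exponent is $d^{-\min(m,n)}$, which is sharp for even $d$ (Theorem 1). A quartic convex only on a cube, by contrast, can be flat in directions whose coordinates have exponentially many digits. We show that these directions can be prescribed by an arbitrary circuit.

**2°. Definitions, lemmas and the basic estimate.** Let $L$ bound the bit length of every coefficient of the polynomials and of the inequalities defining $P$. Call a number *moderate* if its absolute value is at most $2^{(n+d+L)^c}$, where $c$ is an absolute constant. The letter $C$, with or without an index, denotes moderate numbers not less than 1. An unindexed $C$ may change from line to line.

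By Cramer's rule, each vertex of $P$ has moderate coordinates with a moderate common denominator. Our polynomials have at most $(d+1)^n$ monomials, so they and their first two derivatives are moderate at points of moderate norm.

Call a polynomial *admissible* if it is convex on $\mathbb R^n$, or has degree at most three and is convex on $P$. Put $D=d$ if all the polynomials considered are convex on $\mathbb R^n$, and $D=\max(d,4)$ otherwise. For $x,y\in P$ put

$$\Delta_f(x,y)=f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\ge0 .$$

The first lemma is the usual arithmetic form of Hoffman's bound $^{(6)}$.

**Lemma 1.** *Let $A$ be an integer matrix with $n$ columns and entries of absolute value at most $h$, $h\ge1$. Let $c$ be a real vector for which $S=\{u:Au\le c\}\ne\emptyset$. Then for all $x$*

$$\operatorname{dist}(x,S)\le(nh)^n\|(Ax-c)_+\|_\infty .$$

*Proof.* Let $y\ne x$ be the projection of $x$ on $S$. Then $x-y=A_I^T\lambda$, where $\lambda\ge0$ and $A_I$ consists of linearly independent rows active at $y$. Hence $\|x-y\|^2\le\|\lambda\|_1\|(Ax-c)_+\|_\infty$. The singular values of $A_I$ are at most $nh$, and their product is at least 1. So $\|\lambda\|_1\le\sqrt n\,(nh)^{n-1}\|x-y\|$. ∎

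It is classical that a polynomial convex on $\mathbb R^n$ and affine on one line is affine on all parallel lines (see, for example, $^{(13)}$). We need a quantitative form of this fact.

**Lemma 2.** *For every admissible $f$ there are an integer matrix $A_f$ with moderate entries, and a rational vector $b_f$ with moderate entries and moderate common denominator, such that for all $x,y\in P$:*

*1) if $A_f(x-y)=0$, then $f(x)-f(y)=(b_f,x-y)$;*

*2) $\|A_f(x-y)\|_\infty\le C\,\Delta_f(x,y)^{1/D}$.*

*Proof.* Write $v=x-y$, $w=(x+y)/2$ and $\Delta=\Delta_f(x,y)$. Since $\Delta$ is moderate, it suffices to prove 2) with any exponent between $1/D$ and 1.

I. Let $f$ be convex on $\mathbb R^n$. Take $b_f=\nabla f(0)$. Take as rows of $A_f$ the vectors $\nabla f(z)-\nabla f(0)$, $z\in\{0,1,\dots,d\}^n$. If $A_fv=0$, the polynomial $(\nabla f(z)-b_f,v)$ in $z$ vanishes on this grid, hence identically. This gives 1).

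If $\Delta>2^{-d}$, then 2) holds because its left side is moderate. Let $\Delta\le2^{-d}$, and put

$$\varphi(z)=f(z)-f(w)-(\nabla f(w),z-w).$$

This polynomial is convex and nonnegative, and $\varphi(x)+\varphi(y)=\Delta$. Thus $0\le\varphi(w+\tau v/2)\le\Delta$ for $|\tau|\le1$. Chebyshev's inequality for the growth of a polynomial outside $[-1,1]$ gives

$$\varphi(w\pm\tau v/2)\le(2\tau)^d\Delta,\qquad\tau\ge1 .$$

The point $z\pm\tau v/4$ is the midpoint of $w\pm\tau v/2$ and $2z-w$. By convexity,

$$\pm\frac\tau4(\nabla\varphi(z),v)\le\varphi\Big(z\pm\frac{\tau v}4\Big)-\varphi(z)\le\frac{(2\tau)^d\Delta+\varphi(2z-w)}2 .$$

Take $2\tau=\Delta^{-1/d}$, or let $\tau\to\infty$ if $\Delta=0$. At every grid point we obtain $|(\nabla\varphi(z),v)|\le C\Delta^{1/d}$. Since $\nabla f(z)-\nabla f(0)=\nabla\varphi(z)-\nabla\varphi(0)$, this proves 2).

II. Let $f$ have degree at most three and be convex on $P$. Its Hessian $H_z$ depends affinely on $z$. For $z\in P$ it is positive semidefinite on the linear span of $P-P$.

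Take as rows of $A_f$ the vectors $H_z(z'-z'')$, where $z,z',z''$ are vertices of $P$, clearing denominators in each row. Take as $b_f$ the gradient at one vertex. If $A_fv=0$, then $(H_zv,e)=0$ for all $z\in P$ and $e\in P-P$. So $(\nabla f(z),v)$ is constant on $P$, which gives 1).

Taylor's formula gives $8\Delta=(H_xv,v)+(H_yv,v)$. By the Cauchy–Schwarz inequality,

$$|(H_xv,e)|+|(H_yv,e)|\le C\Delta^{1/2},\qquad e\in P-P .$$

The third derivative is constant and symmetric. Therefore, for every $z\in P$,

$$(H_zv,v)=(H_yv,v)+\big((H_x-H_y)v,\ z-y\big)\le C\Delta^{1/2}.$$

A second use of the Cauchy–Schwarz inequality gives $|(H_zv,e)|\le C\Delta^{1/4}$ for $e\in P-P$, and 2) follows. ∎

**Theorem 1.** *Let $f_1,\dots,f_m$ be admissible, and let $c_1,\dots,c_m$ be any real numbers for which*

$$S=\{u\in P:\ f_i(u)\le c_i,\ i=1,\dots,m\}\neq\emptyset .$$

*Put $s=\min(m,n)$. Then for all $x\in P$*

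$$\operatorname{dist}(x,S)\le C\Big(\max_i\,(f_i(x)-c_i)_+\Big)^{1/D^{s}},\tag{2}$$

*where $C$ is moderate and depends only on $n,d,L$.*

*Proof.* Denote the maximum by $r$. Since $P$ has moderate diameter, we may assume $0<r\le1$. Let $y$ be the projection of $x$ on $S$. Put $v=x-y$, $A_i=A_{f_i}$ and $b_i=b_{f_i}$.

Suppose a set of indices $I$ and a number $\varepsilon\ge r$ satisfy

$$\|A_iv\|_\infty\le\varepsilon\qquad(i\in I).\tag{3}$$

Put $V=\bigcap_{i\in I}\ker A_i$, with $V=\mathbb R^n$ if $I$ is empty. We claim that one of the following holds, with $C_1,C_2$ independent of $I$ and $\varepsilon$:

α) $\|v\|\le C_1\varepsilon$;

β) there is an $i$ with $V\not\subset\ker A_i$ and $\|A_iv\|_\infty\le C_2\varepsilon^{1/D}$.

The polyhedron $P'=P\cap(y+V)$ contains $y$. By (3) and Lemma 1 it contains a point $x'$ with $\|x'-x\|\le C\varepsilon$. In particular $f_i(x')\le c_i+C\varepsilon$ for all $i$.

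Let $I'=\{i:V\subset\ker A_i\}$. By Lemma 2, for $i\in I'$ we have $f_i(u)=f_i(y)+(b_i,u-y)$ on $P'$. So the conditions $u\in P'$, $f_i(u)\le c_i$ $(i\in I')$ form a linear system, and $y$ solves it. After clearing denominators in each row, its matrix has moderate integer entries. Lemma 1, applied at $x'$, gives a solution $x''$ with $\|x''-x\|\le C_1\varepsilon$.

Put $w=(y+x'')/2$. If $w\in S$, then

$$\|v\|\le\|x-w\|\le\tfrac12\|v\|+\tfrac12C_1\varepsilon,$$

which gives α). Otherwise $w$ violates a constraint with index $i\notin I'$, and

$$c_i<f_i(w)\le f_i\big(\tfrac{x+y}2\big)+C\varepsilon\le c_i+\tfrac r2-\tfrac12\Delta_{f_i}(x,y)+C\varepsilon .$$

Hence $\Delta_{f_i}(x,y)\le C\varepsilon$, and Lemma 2 gives β). The claim is proved.

Now put $\varepsilon_j=C_2^2\,r^{1/D^j}$. These numbers are at least $r$ and do not decrease. Since $D\ge2$, they satisfy $C_2\varepsilon_j^{1/D}\le\varepsilon_{j+1}$.

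Start with $I=\emptyset$ and $\varepsilon=\varepsilon_0$. Whenever β) occurs, add its index to $I$ and pass to the next $\varepsilon_j$. This preserves (3). Each such step uses a new index and lowers $\dim V$, so there are at most $s$ steps. Thus α) occurs for some $j\le s$, and $\|v\|\le C_1\varepsilon_s$. ∎

For polynomials convex on $\mathbb R^n$ and even $d$, the exponent in (2) cannot be increased. This is shown by the standard system $u_1^d\le0$, $u_2^d\le u_1,\ \dots,\ u_s^d\le u_{s-1}$ on $[0,1]^n$. At a point with $u_i=\tau^{d^{s-i}}$, $i\le s$, the residual is $\tau^{d^s}$ and the distance to $S$ is at least $\tau$.

**3°. Algorithm for the normal solution.** Let the polynomials in (1) be admissible, and put

$$\Phi_{\beta,\gamma}(u)=\max\{g_1(u),\dots,g_k(u),\ J(u)-\beta,\ \|u\|^2-\gamma\}.$$

For rational $\beta,\gamma$ and $\varepsilon>0$, the ellipsoid method $^{(4)}$ finds a rational $u\in P$ with $\Phi_{\beta,\gamma}(u)\le\min_P\Phi_{\beta,\gamma}+\varepsilon$. Its time is polynomial in the length of the data, $d$ and $\log(1/\varepsilon)$. The method is run in the affine hull of $P$. Points outside $P$ are cut off by a violated linear inequality, so only convexity on $P$ is used.

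Call this computation a *trial* at $(\beta,\gamma)$. The trial is *accepted* if $\Phi_{\beta,\gamma}(u)\le\varepsilon$ at the point found. Substituting $u^*$ shows that

$$\text{every trial with }\beta\ge J^*,\ \gamma\ge\|u^*\|^2\text{ is accepted.}\tag{4}$$

By *bisection* of a segment whose right end is accepted we mean the following process. A trial is made at the midpoint. If it is accepted, the midpoint becomes the right end; otherwise it becomes the left end. The process stops when the length is at most $\varepsilon$.

Choose a moderate integer $M\ge1$ that bounds $|J|$, $\|\nabla J\|$ and $\|u\|^2$ on $P$, as well as the constant in (2). Put

$$q=D^{k+2},\qquad\delta=\tfrac12\big(2^{-t}/M\big)^q,\qquad\varepsilon=\big(\delta/(2M^2)\big)^q .$$

I. *First stage.* Fix $\gamma=M$ and bisect the segment $-M\le\beta\le M$. Let $\beta_1$ be the final right end, and let $u_1$ be the point found in its trial.

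By (4) the left end never exceeds $J^*$, so $\beta_1\le J^*+\varepsilon$. By Theorem 1, $\operatorname{dist}(u_1,U)\le M\varepsilon^{1/q}$. Therefore

$$J^*\le J(u_1)+M^2\varepsilon^{1/q}\le\beta_1+\varepsilon+\delta/2\le\beta_1+\delta .$$

Thus $\bar\beta=\beta_1+\delta$ satisfies $J^*\le\bar\beta\le J^*+\delta+\varepsilon$.

II. *Second stage.* Fix $\beta=\bar\beta$ and bisect the segment $0\le\gamma\le M$. Output the point $\bar u$ found in the trial at the final right end.

By (4) the left end never exceeds $\|u^*\|^2$. This one-sided control of the radius is the device of $^{(2)}$. It gives

$$g_i(\bar u)\le\varepsilon,\qquad J(\bar u)\le J^*+\delta+2\varepsilon,\qquad\|\bar u\|^2\le\|u^*\|^2+2\varepsilon .\tag{5}$$

**Theorem 2.** *If $J,g_1,\dots,g_k$ are admissible and $U\ne\emptyset$, the algorithm finds a rational point $\bar u\in P$ with $\|\bar u-u^*\|\le2^{-t}$. Its running time is polynomial in the input length, $t$ and $d^{k+1}$.*

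*Proof.* The system of $k+2$ inequalities

$$g_i(u)\le0,\qquad J(u)\le J^*,\qquad\|u\|^2\le\|u^*\|^2$$

has the single solution $u^*$ in $P$. Its right-hand sides are unknown and may be irrational, but the constant in Theorem 1 does not depend on them. By (5) the residual at $\bar u$ is at most $2\delta\le1$. Hence $\|\bar u-u^*\|\le M(2\delta)^{1/q}=2^{-t}$.

The number of trials and the bit lengths of their parameters are $O(q^2(t+\log M+1))$. Since $q\le(d^{k+1})^4$, the time bound follows. ∎

*Remark 1.* If $k=0$ and $J$ is convex on $\mathbb R^n$, the polyhedron may be unbounded, provided the minimum is attained. Indeed, by $^{(5)}$ there is then a minimizer of norm at most $2^p$, where $p$ is polynomial in the input length and $d$. Intersecting $P$ with $[-2^p,2^p]^n$ does not change $u^*$.

*Remark 2.* Constraints that are strictly convex on $\mathbb R^n$ need not be counted in $k$ when choosing $q$. For such a constraint $\ker A_i=\{0\}$, so adding its index ends the induction in Theorem 1. Together with $\|u\|^2$, they therefore account for at most one step. For example, the time remains polynomial for any number of ellipsoidal constraints.

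**4°. On quartic functionals convex on a cube.** A *circuit* of length $\ell$ defines integers $v_0=1,v_1,\dots,v_\ell$. Each $v_{j+1}$ is specified as $v_av_b$ or $v_a\pm v_b$ with $a,b\le j$. Thus $|v_j|\le2^{2^\ell}$.

The problem of *circuit linear programming* (CLP) is to decide whether the system $Ay=b$, $y\ge0$ is solvable, when the entries of $A$ and $b$ are designated values of a given circuit. PosSLP is the special case $y=v_\ell-1$, $y\ge0$.

Mean payoff games also reduce to CLP. This is known $^{(14)}$, and we recall a short argument. These games are polynomially equivalent $^{(15)}$ to solving systems of inequalities $x_i\le c+\max(x_j,x_l)$ in $N$ integer unknowns, with integers $c$ written in binary. Put $T=2^{N+1}$ and consider the linear system $y_i\le T^c(y_j+y_l)$, $y\ge1$. The powers $T^{|c|}$ have short circuits.

A solution $x$, shifted to be nonnegative, gives the solution $y_i=T^{x_i}$. Conversely, the numbers $\log_Ty_i$ satisfy the original inequalities with error at most $1/(N+1)$. Choose the larger term in each maximum. In the resulting difference constraints every simple cycle has integer weight greater than $-1$, hence nonnegative weight. So these constraints have an integer solution.

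We now build a quartic from an instance of CLP, in three steps.

I. *A system that is always solvable.* Consider, in nonnegative unknowns $\tau,y,w^+,w^-,\sigma$, the system

$$Ay=\tau b,\qquad A^T(w^+-w^-)=\sigma,\qquad(b,w^+-w^-)=\tau-1 .$$

A solution with $\tau>0$ shows that the instance is solvable, and a solution with $\tau<1$ shows that it is not. If the instance is solvable, there is a solution with $\tau=1$. If not, Farkas' lemma gives one with $\tau=0$.

Fix this $\tau$ and take a basic solution. By Cramer's rule the other unknowns are at most $2^{2^h}$, where $h$ is polynomial in the input length. This bound has a short circuit. Divide all unknowns except $\tau$ by it, rename them, and extend the circuit. We obtain a solvable system

$$\sum_{j=1}^mc_{ij}y_j=c_{i0}\quad\text{for all }i,\qquad y\in[0,1]^m,\tag{6}$$

whose coefficients are circuit values. Every solution has $y_1=1$ if the instance is solvable, and $y_1=0$ otherwise. We keep the letter $\ell$ for the length of the extended circuit.

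II. *The circuit as a quadratic equation.* Let $0<\theta\le1/2$. Introduce $\nu=(\ell+1)(\ell+2)/2$ variables $x_{j,i}$, $0\le i\le j\le\ell$. Impose the equation $x_{0,0}=1$ and the equations

$$x_{j+1,i}=\theta x_{j,0}x_{j,i}\quad(i\le j),\qquad x_{j+1,j+1}=\begin{cases}\theta x_{j,a}x_{j,b},&v_{j+1}=v_av_b,\\ \theta x_{j,0}(x_{j,a}\pm x_{j,b}),&v_{j+1}=v_a\pm v_b.\end{cases}\tag{7}$$

By induction, their unique solution is $x^*_{j,i}=\theta^{2^j-1}v_i$, and $\|x^*\|_\infty\le1$. Put $\lambda=\theta^{2^\ell-1}$. Each coefficient in (6) then has a coordinate $\pi(i,j)$ with $x^*_{\pi(i,j)}=\lambda c_{ij}$.

The equations have the form $x=e+Q(x,x)$. Here $\|e\|=1$, and $Q$ is a symmetric bilinear map with $\|Q(x,x')\|\le2\nu\theta\|x\|\,\|x'\|$.

III. *Multiplication of an unknown by $x^*$.* For $x,z\in\mathbb R^\nu$ and $y\in\mathbb R$ define four quadratic maps:

$$p_1=x-e-Q(x,x),\qquad p_2=z-yx,$$
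$$p_3=z-ye-Q(x,z),\qquad p_4=yz-y^2e-Q(z,z).$$

The first two define the required zero set. The last two vanish on it and supply the curvature that is missing in the direction of $y$.

**Lemma 3.** *Let $\rho\ge2$, and suppose $\|Q(x,x')\|\le\|x\|\,\|x'\|/(20\rho)$. Put $K=5\rho^2$, $W_4=1$ and $W_i=(21KW_{i+1})^2$ for $i=3,2,1$. Then the quartic*

$$G(x,y,z)=\sum_{i=1}^4W_i\|p_i\|^2$$

*is convex on the set where $\|x\|,|y|,\|z\|\le\rho$. It vanishes exactly when $x=x^*$ and $z=yx^*$.*

*Proof.* Put $Tw=w-2Q(x,w)$. Substituting $z=yx+p_2$ gives

$$p_3=yp_1+p_2-Q(x,p_2),\qquad p_4=y^2p_1+yTp_2-Q(p_2,p_2).\tag{8}$$

So $G=0$ exactly when $p_1=p_2=0$, which proves the second assertion.

Let primes denote derivatives along a line with direction $(\xi,\eta,\zeta)$, and put $\sigma=\zeta-\eta x$. Direct differentiation gives

$$\begin{aligned}
p_1'&=T\xi,& p_1''&=-2Q(\xi,\xi),\\
p_2'&=\sigma-y\xi,& p_2''&=-2\eta\xi,\\
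p_3'&=\eta p_1+\sigma-Q(x,\sigma)-Q(\xi,z),& p_3''&=-2\eta Q(\xi,x)-2Q(\xi,\sigma),\\
p_4'&=\eta Tp_2+2y\eta p_1+y\sigma-2Q(z,\sigma),\quad& p_4''&=2\eta^2p_1+2\eta T\sigma-2Q(\sigma,\sigma).
\end{aligned}$$

Put

$$a_1=\|\xi\|,\quad a_2=\|\sigma\|,\quad a_3=|\eta|\,\|p_1\|,\quad a_4=|\eta|\,\|p_2\|,\quad a=a_1+a_2+a_3+a_4 .$$

On the given set we have $0.9\|w\|\le\|Tw\|\le1.1\|w\|$ and

$$\|p_1\|\le2\rho,\qquad\|p_2\|\le2\rho^2,\qquad\|p_3\|\le3\rho,\qquad\|p_4\|\le3\rho^2 .$$

By (8), also

$$|\eta|\,\|p_3\|\le\rho(a_3+a_4),\qquad|\eta|\,\|p_4\|\le\rho^2(a_3+a_4).$$

For $E_i=\frac12(\|p_i\|^2)''=\|p_i'\|^2+(p_i,p_i'')$ these bounds yield

$$\begin{aligned}
E_1&\ge0.81a_1^2-0.2a_1^2,\\
E_2&\ge a_2^2-2\rho a_1a_2-2a_1a_4,\\
E_3&\ge a_3^2-3(a_1+a_2)a_3-\rho a_1(a_3+a_4)-a_1a_2,\\
E_4&\ge0.81a_4^2-4.4\rho(a_2+a_3)a_4-2.2\rho^2(a_2+a_3)(a_3+a_4)-\rho a_2^2 .
\end{aligned}$$

In all four cases $E_j\ge\frac12a_j^2-Ka\sum_{i<j}a_i$. Since the weights decrease,

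$$\tfrac12G''\ge\tfrac12\sum_{i=1}^4W_ia_i^2-\sum_{i=1}^33KW_{i+1}a_ia .$$

By the choice of the weights,

$$3KW_{i+1}a_ia\le\tfrac14W_ia_i^2+\frac{9K^2W_{i+1}^2}{W_i}a^2=\tfrac14W_ia_i^2+\tfrac1{49}a^2 .$$

Hence $\frac12G''\ge\frac14\sum a_i^2-\frac3{49}a^2\ge\big(\frac1{16}-\frac3{49}\big)a^2\ge0$. ∎

**Theorem 3.** *Given an instance of CLP and an integer $R\ge1$ in binary, one can construct in polynomial time a quartic $J$ with integer coefficients such that:*

*1) $J$ is a sum of squares and is convex on $[-R,R]^n$;*

*2) the minimum of $J$ on $[-1,1]^n$ is zero;*

*3) every minimizer on $[-1,1]^n$ has $u_1=1$ if the instance is solvable, and $u_1=-1$ otherwise.*

*Consequently, suppose a polynomial algorithm finds, for every quartic convex on $[-1,1]^n$, a point at distance less than 1 in the maximum norm from its set of minimizers there. Then CLP, PosSLP and mean payoff games are solvable in polynomial time.*

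*Proof.* Take $\rho=2\nu R$ and $\theta=1/(40\nu\rho)$, so that Lemma 3 applies. Introduce a vector $z^j\in\mathbb R^\nu$ for each unknown $y_j$ of (6), and put

$$J=\sum_{j=1}^mG(x,y_j,z^j)+\sum_i\Big(\sum_{j=1}^mz^j_{\pi(i,j)}-x_{\pi(i,0)}\Big)^2,\qquad y_j=\frac{1+u_j}2 .$$

The variables of $J$ are $u_1,\dots,u_m$ and the coordinates of $x,z^1,\dots,z^m$. The first sum is convex on $[-R,R]^n$ by Lemma 3. The second is a sum of squares of linear forms.

A point of $[-1,1]^n$ is a zero of $J$ exactly when $x=x^*$, $z^j=y_jx^*$ for all $j$, and $y$ solves (6). Such points exist, because (6) is solvable and $\|x^*\|_\infty\le1$. This proves 2) and 3). All coefficients have polynomial bit length, and it remains to clear denominators. ∎

The distance 1 is the threshold of triviality, since the origin is within distance 1 of every point of the cube in the maximum norm.

The construction also shows unconditionally that Theorem 1 does not extend to quartics convex only on $P$. Take as (6) the single equation $y_1=1$, with any circuit of length $\ell$ and $R=1$. The data have length polynomial in $\ell$. The point $x=x^*$, $u_1=-1$, $z^1=0$ is at distance at least 2 from the unique minimizer. Yet before denominators are cleared, the value of $J$ there is $\lambda^2\le4^{1-2^\ell}$.

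**5°. On problems with many quadratic constraints.** Here the circuit must be encoded by quadratic inequalities convex on the whole space. We use an approximate multiplication. Put

$$\psi(x)=\frac{x^2}{1+x^2},\qquad\alpha*\beta=\frac{\psi(\alpha+\beta)-\psi(\alpha-\beta)}4 .$$

Since $|\psi(x)-x^2|\le x^4$, we have $|\alpha*\beta-\alpha\beta|\le\frac12(|\alpha|+|\beta|)^4$.

Let a circuit of length $\ell$ be given, and put $V=2^{2^\ell}$. Choose $h=O(\ell)$ with $2^{-2^h}\le(6V)^{-4\ell}/100$. For a number $0<\theta\le1/9$, to be fixed below, let $\mu$ be the $h$-th iterate of $\psi$ at $\theta$. Since $x^2/2\le\psi(x)\le x^2$ on $[0,1]$,

$$2(\theta/2)^{2^h}\le\mu\le2^{-2^h}.\tag{9}$$

Run the recurrence (7) from $x_{0,0}=\mu$, replacing each expression $\theta\alpha\beta$ by $\alpha*\beta$. Put $\mu_j=\mu^{2^j}$ and $r_j=\max_i|x_{j,i}/\mu_j-v_i|$.

Then $r_0=0$. As long as $r_j\le1$, the factors at the next step satisfy $|\alpha|\le2V\mu_j$ and $|\beta|\le4V\mu_j$, so

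$$r_{j+1}\le6Vr_j+\tfrac12(6V)^4\mu .$$

By induction,

$$r_j\le(6V)^{4j}\mu\le1/100\qquad(j\le\ell).\tag{10}$$

The whole computation is a sequence $b_0=\theta$, $b_i=\psi(l_i)$, $i=1,\dots,N$. Each $l_i$ is a linear form in $b_0,\dots,b_{i-1}$ whose coefficients have absolute values summing to at most 3. The number $N$ is polynomial in $\ell$, and neither $N$ nor these coefficients depend on $\theta$. The numbers $x_{j,i}$ are also linear forms in the $b_i$. By induction, $0\le b_i\le\theta$ and $|l_i|\le3\theta$.

Now regard $b_1,\dots,b_N$ as unknowns, add unknowns $a_1,\dots,a_N$, and put

$$p_i=a_i-l_i+l_ib_i,\qquad q_i=b_i-l_ia_i .$$

The equations $p_i=q_i=0$ are equivalent to $a_i=l_i/(1+l_i^2)$, $b_i=\psi(l_i)$. Put $\omega=1/(3N)$ and

$$g=\sum_{i=1}^N\omega^{2i}(a_ip_i+b_iq_i)=\sum_{i=1}^N\omega^{2i}(a_i^2+b_i^2-a_il_i).$$

The cubic terms have cancelled, so $g$ is quadratic. Finally fix $\kappa=\omega^{2N}/7$ and $\theta=\kappa/(7N)$.

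**Lemma 4.** *The quadratic polynomials $g\pm\kappa p_i$ and $g\pm\kappa q_i$ are convex on $\mathbb R^{2N}$. In the box $|a_i|,|b_i|\le3\theta$ they are all nonpositive at exactly one point, namely the solution of the equations $p_i=q_i=0$.*

*Proof.* In the variables $\tilde a_i=\omega^ia_i$, $\tilde b_i=\omega^ib_i$, the quadratic part of $g$ differs from $\|\tilde a\|^2+\|\tilde b\|^2$ by at most

$$3N\omega\|\tilde a\|\,\|\tilde b\|\le\tfrac12\big(\|\tilde a\|^2+\|\tilde b\|^2\big).$$

So it is at least $\frac12\omega^{2N}(\|a\|^2+\|b\|^2)$. The quadratic parts of $p_i$ and $q_i$ are at most $3(\|a\|^2+\|b\|^2)$ in absolute value. Since $3\kappa<\frac12\omega^{2N}$, convexity follows.

The solution of the equations lies in the box, and all the polynomials vanish there. Conversely, let them all be nonpositive at a point of the box, and put $\chi=\max_i\max(|p_i|,|q_i|)$. Then $\kappa\chi\le-g\le6N\theta\chi=\frac67\kappa\chi$, so $\chi=0$. ∎

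**Theorem 4.** *Consider the problems (1) in which $P$ is a box, $J$ is linear, the $g_i$ are quadratic and convex on $\mathbb R^n$, and the minimizer is unique. Suppose that, for arbitrary $k$, the minimizer can be found to within $2^{-t}$ in time polynomial in the input length and $t$. Then PosSLP is solvable in polynomial time.*

*Proof.* We first show that for a circuit with $v_\ell\ge1$ one can compute $\log_2v_\ell$ to within $1/10$ in polynomial time.

Let $\xi$ be either of the linear forms $x_{\ell,0}$, $x_{\ell,\ell}$, and put $m=h+\ell$. By (9) and (10), its value $\xi^*$ at the point of Lemma 4 satisfies $(\theta/2)^{2^m}\le\xi^*\le1$.

To the constraints of Lemma 4 add unknowns $w\in[0,1]^m$ and the constraints

$$w_1^2\le\xi,\qquad w_2^2\le w_1,\quad\dots,\quad w_m^2\le w_{m-1},$$

and minimize $-w_m$. The data have polynomial length. The minimizer is unique, and at it $w_m=(\xi^*)^{2^{-m}}\ge\theta/2$.

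Hence $m+\log_2(1/\theta)+O(1)$ binary digits of the minimizer determine $\log_2\xi^*$ to within $1/100$. Subtract the results for the two forms. By (10), the difference equals $\log_2v_\ell$ to within $1/10$.

Now let $v$ be an arbitrary circuit value, and put $c=2v-1$. Then $c\ne0$, and $c>0$ exactly when $v>0$. Applying the procedure to $c^2$, we find an integer $j$ with $2|c|\le2^j\le8|c|$. The binary digits of $j$ give a short circuit for $2^j$.

The integers $2^j+c$ and $2^j-c$ are positive, and the larger is at least $9/7$ times the smaller. Since $\log_2(9/7)>2/10$, two more applications of the procedure show which is larger. This gives the sign of $c$. ∎
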